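# ON THE ORDER OF THE SUPPORTING FUNCTIONALS IN THE THEOREM OF ARROW-BARANKIN-BLACKWELL

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a weakly compact convex set and a closed convex cone with bounded base, Fu proved that the minimizers of strictly positive functionals are dense in the efficient set. We ask whether, in a Fréchet space $X$, these functionals can all be continuous for one seminorm. For a nonzero closed convex cone with weakly compact base, this is possible for all weakly compact convex sets if and only if $X$ has a continuous norm whose points of continuity are dense in every such set. Without such a norm, every nonzero closed convex cone with bounded base admits a counterexample. For compact convex sets and all closed convex cones with bounded base, the exact condition is that $X^{**}$ has a continuous norm. When this fails, the error for a plane disc and a suitable cone can decay arbitrarily slowly with the order of the functionals. For Köthe echelon spaces the question is answered in the full generality of Fu's theorem.

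**Keywords** Positive proper efficient point, Bounded base, Fréchet space, Point of continuity, Locally normable space.

**2020 MR Subject Classification** 52A07, 46A04, 90C29.

Arrow, Barankin and Blackwell [1] showed in 1953 that every Pareto point of a compact convex set in $R^n$ is a limit of minimizers of strictly positive functionals. Bitran and Magnanti [2] allowed any closed convex pointed cone, and Borwein [3] treated normed spaces ordered by a cone with weakly compact base. Jahn [4] and Petschke [5] then obtained norm density for weakly compact convex sets and closed convex cones with bounded base. Answering a question of Jahn, Fu [6] carried their theorem over to Hausdorff locally convex spaces. Later work has concentrated on the hypotheses. Gong [7] and Bednarczuk and Song [8] replaced boundedness of the base by conditions at the efficient point, and the related geometry of cones in locally convex spaces is studied in [9]. Recently Daniilidis, De Bernardi and Miglierina [10] showed by an example in $\ell^2$ that boundedness of the base cannot simply be dropped.

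We keep Fu's hypotheses and ask whether his conclusion can be improved. His proof produces, for each small neighbourhood $U$ of zero, a supporting functional bounded on $U$, and then lets $U$ run through a whole base of neighbourhoods. Thus better approximations use functionals of higher order. Is this necessary, or does one seminorm suffice, as it does in a normed space? We have not found this question in the literature. For Fréchet spaces we answer it for compact sets (Theorem 1), for cones with weakly compact base, and hence for all of Fu's cones in reflexive spaces (Theorem 2), and for Köthe echelon spaces (Theorem 3).

We first fix the terminology. Throughout, $X$ is a real Fréchet space with a fundamental sequence of seminorms $q_1\le q_2\le\cdots$, and $\rightharpoonup$ denotes weak convergence. A base of a closed convex cone $C$ is a closed convex set $B$ with $0\notin B$ and $C=\{\lambda b:\lambda\ge0,\ b\in B\}$. Given $B$, we fix $f_0\in X^*$ with $f_0\ge1$ on $B$.

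A *pair* $(A,C)$ consists of a nonempty weakly compact convex set $A$ and a closed convex cone $C$ with bounded base. Put

$$E(A,C)=\{x\in A:A\cap(x-C)=\{x\}\},\qquad C^\#=\{f\in X^*:f>0\text{ on }C\setminus\{0\}\}.$$

For a continuous seminorm $q$, let $X_q^*$ be the space of linear functionals bounded by a multiple of $q$. The elements of $X^*_{q_m}$ are said to have *order at most $m$*. Let $PS_q(A)$ be the set of points that minimize some $f\in C^\#\cap X_q^*$ over $A$. We call $q$ *sufficient* for $(A,C)$ if

$$E(A,C)\subset \mathrm{cl}(PS_q(A)),$$

the closure being taken in $X$.

A point $z$ of a set $K$ is a *$q$-point of continuity* of $K$ if $z_n\in K$ and $q(z_n-z)\to0$ imply $z_n\to z$. We consider three properties of $q$.

**(L)** Every bounded sequence with $q(x_n)\to0$ tends to $0$.

**(W)** Every bounded sequence with $q(x_n)\to0$ tends weakly to $0$.

**(P)** $q$ is a norm, and every weakly compact convex set is the closure of its $q$-points of continuity.

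Each of them forces $q$ to be a norm, and (L) implies (W) and (P). These properties, as well as sufficiency, pass from $q$ to any continuous seminorm dominating a positive multiple of $q$. So it is enough to test the $q_m$. Spaces having a norm with (L) are the *locally normable* spaces of Terzioğlu and Vogt [11].

Property (W) holds exactly when

$$q^{**}(x^{**})=\sup\{|x^{**}(f)|:|f|\le q\}$$

is a norm on $X^{**}$. Indeed, $q^{**}$ vanishes at every weak* cluster point of a bounded $q$-null sequence, which gives one implication. Conversely, suppose $q^{**}(x^{**})=0$ and $x^{**}(g)>1$ for some $g\in X^*$. Then $x^{**}$ lies in the weak* closure of a bounded convex set $D\subset\{g\ge1\}$. Hence $0$ lies in the $\sigma(X,X_q^*)$-closure of $D$, and so in its $q$-closure. Thus (W) fails. Since the $q_m^{**}$ define the topology of the strong bidual, *some continuous seminorm has* (W) *if and only if $X^{**}$ has a continuous norm*.

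We shall use the theorem of Jahn and Petschke in the following form ([5]; [6, Theorem 3]). *In a real normed space ordered by a closed convex cone with bounded base, every efficient point of a weakly compact convex set is a norm limit of minimizers of continuous strictly positive functionals.*

Let $(A,C)$ be a pair and $q$ a continuous norm for which the bounded base $B$ is closed. Then $C$ is $q$-closed and $A$ is weakly compact in $(X,q)$. Therefore

$$\text{every point of }E(A,C)\text{ is a }q\text{-limit of points of }PS_q(A).\tag{1}$$

In particular, (1) holds for every continuous norm if $B$ is weakly compact. It also holds if $q$ has (W), since $B$ is weakly closed.

**Theorem 1.** (i) *A seminorm with* (W) *is sufficient for every pair $(A,C)$ with $A$ compact. A seminorm with* (L) *is sufficient for every pair.*

(ii) *Suppose $X^{**}$ has no continuous norm. Let $\Pi\subset X$ be a plane with a Euclidean norm $|\cdot|$ and an orthonormal basis $e_1,e_2$, and let $A=\{x\in\Pi:|x-e_2|\le1\}$. For every sequence $\frac12\ge\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ tending to $0$, there is a closed convex cone $C$ with bounded base such that $0\in E(A,C)$ and*

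$$|x|\ge\varepsilon_m\quad\text{for all } m \text{ and all } x\in PS_{q_m}(A).$$

**Proof.** In both cases of (i), $q$ induces the topology of $X$ on $A$, so (1) applies.

For (ii), extend the coordinate functionals of $\Pi$ to $\xi_1,\xi_2\in X^*$, and put $H=\ker\xi_1\cap\ker\xi_2$. Let $m$ be so large that $\xi_1,\xi_2\in X^*_{q_m}$. Since $q_m$ fails (W), there are a bounded sequence $(d_n)$ and $g\in X^*$ with

$$q_m(d_n)\to0,\qquad g(d_n)\ge2,\qquad d_n\in H,\qquad g|_\Pi=0.\tag{2}$$

The last two conditions are obtained by subtracting from $d_n$ its component in $\Pi$, which tends to $0$, and from $g$ a combination of $\xi_1,\xi_2$.

We construct integers $0=m_0<m_1<\cdots$, bounded sets $D_j\subset H$ and functionals $L_j\in X^*$ vanishing on $\Pi$. Each $D_j$ consists of the terms of a $q_{m_j}$-null sequence. With $\theta_j=2\varepsilon_{m_{j-1}+1}$, we require

$$q_{m_j}\le1\text{ on }D_j,\qquad L_j\ge1\text{ on }D_1\cup\dots\cup D_j,\qquad |L_i|\le\theta_{i+1}\text{ on }D_j\ \ (i<j).\tag{3}$$

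Start with $L_0=0$. At step $j$, choose $m_j>m_{j-1}$ so that $\xi_1,\xi_2,L_1,\dots,L_{j-1}$ have order at most $m_j$. Take $(d_n)$ and $g$ from (2) with $m=m_j$. Put $L_j=g+\Lambda L_{j-1}$, where $\Lambda>0$ is so large that $L_j\ge1$ on the bounded set $D_1\cup\dots\cup D_{j-1}$. Since $L_i(d_n)\to0$ for $i<j$, a tail $D_j$ of $(d_n)$ satisfies (3).

Let $B$ be the closed convex hull of $e_1$ and all points $e_1-\theta_ie_2+d$ with $i\ge 1$ and $d\in D_i$. It is bounded by (3), and $\xi_1=1$ on $B$. So $B$ is a bounded base of a closed convex cone $C$.

For each $j\ge1$ the functional $\xi_2+2\theta_{j+1}\xi_1+L_j$ is nonnegative on $B$. Indeed, it is positive at $e_1$, and at $e_1-\theta_ie_2+d$ its value is $-\theta_i+2\theta_{j+1}+L_j(d)$. For $i\le j$ we use $\theta_i\le1\le L_j(d)$. For $i>j$ we use $\theta_i\le\theta_{j+1}$ and $L_j(d)\ge-\theta_{j+1}$. Letting $j\to\infty$ gives $\xi_2\ge0$ on $C\cap\Pi$. Since $\xi_2>0$ on $A\setminus\{0\}$, we get $0\in E(A,C)$.

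Now let $f\in C^\#$ have order at most $m$, where $m_{j-1}<m\le m_j$. Then $f(e_1)>0$. Since $f$ tends to $0$ along $D_j$, also $f(e_1)\ge\theta_jf(e_2)$. Normalize $f$ so that $\alpha=f(e_1)$ and $\beta=f(e_2)$ satisfy $\alpha^2+\beta^2=1$. Its minimizer on $A$ is $x=-\alpha e_1+(1-\beta)e_2$. If $\beta\le0$, then $|x|\ge1$. Otherwise

$$|x|\ge\alpha\ge\theta_j(1+\theta_j^2)^{-1/2}\ge\theta_j/2\ge\varepsilon_m.\qquad\square$$

For example, the $L^2$ norm has (L) on the intersection of the Sobolev spaces $H^k(R^n)$, because $\|x\|_k^2\le\|x\|_0\|x\|_{2k}$. So square integrable functionals always suffice there. Part (ii) applies to $C(R)$ and $C^\infty(R)$, which have no continuous norm at all.

For weakly compact sets there is a second obstruction, which occurs even when the cone is a ray. We need three lemmas. The first is Mazur's classical method of selecting basic sequences.

**Lemma 1.** *Let $p$ be a continuous norm. Suppose vectors $w_1,w_2,\dots$ are to be chosen successively, each from a weakly null sequence that is bounded away from $0$ in $p$ and may depend on the earlier choices. By going far enough along each sequence, we can ensure that for all scalars $\alpha_i$ and all $k\le l$,*

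$$p\Big(\sum_{i\le k}\alpha_iw_i\Big)\le2p\Big(\sum_{i\le l}\alpha_iw_i\Big),\qquad |\alpha_k|\,p(w_k)\le4p\Big(\sum_{i\le l}\alpha_iw_i\Big).\tag{4}$$

**Proof.** Let $Z$ be a finite-dimensional subspace, $\varepsilon>0$, $u_n\rightharpoonup0$ and $p(u_n)\ge\delta>0$. Choose finitely many functionals $g_i$ with $|g_i|\le p$ whose maximum is at least $(1+\varepsilon/2)^{-1}$ on the unit sphere of $Z$. Let $z$ lie on this sphere.

If $|\alpha|\ge2/\delta$, then $p(z+\alpha u_n)\ge1$. Otherwise

$$p(z+\alpha u_n)\ge(1+\varepsilon/2)^{-1}-2\delta^{-1}\max_i|g_i(u_n)|.$$

So for large $n$ we have $p(z)\le(1+\varepsilon)p(z+\alpha u_n)$ for all $z\in Z$ and all $\alpha$. Apply this to the span of the earlier vectors, with numbers $\varepsilon_i$ satisfying $\prod(1+\varepsilon_i)\le2$. This gives the first inequality, and the second follows by subtraction. $\square$

**Lemma 2.** *Let $(A,C)$ be a pair.*

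(i) *If $z\in A+C$, then $z-C$ meets $E(A,C)$.*

(ii) *If $z_n\rightharpoonup y\in E(A,C)$ and $y_n\in A\cap(z_n-C)$, then $z_n-y_n\to0$.*

**Proof.** A minimizer of $f_0$ on the weakly compact set $A\cap(z-C)$ is efficient, which gives (i).

In (ii), every weak cluster point of $(y_n)$ belongs to $A\cap(y-C)=\{y\}$. So $z_n-y_n\rightharpoonup0$. As in [6, Lemma 1], write $z_n-y_n=\lambda_nb_n$ with $b_n\in B$. Then $0\le\lambda_n\le f_0(z_n-y_n)\to0$, and $B$ is bounded. $\square$

The next lemma is the main construction. We repeatedly add slightly lower vertices to a simplex, displacing each new vertex by a vector that is tiny for $q$ but not small in $X$. The danger is that an average of many such displacements may be small in $X$. We prevent this by choosing the heights in general position, as one does for regular triangulations. For each fixed functional, the number of nearly optimal vertices then stays bounded.

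**Lemma 3.** *Let $q$ be a continuous seminorm without* (P), *and let $e\in X$. There are a weakly compact convex set $K\ni0$, a continuous seminorm $p\ge q$ and $r>0$ with the following property. For every $\eta>0$ there is a weakly compact convex set $A_\eta$ such that*

(i) *$0\in A_\eta\subset K-[0,\eta]e$, and $q\le\eta$ on $A_\eta$;*

(ii) *$p(a)\ge r$ whenever $a$ minimizes over $A_\eta$ a functional $f\in X_q^*$ with $f(e)>0$.*

**Proof.** We shall find $K$, $p$ and $R>0$ such that, for every $\eta>0$, there is a closed convex set $G$ with the following two properties. First,

$$(0,0)\in G\subset\{z\in K:q(z)\le\eta\}\times[-\eta,0].\tag{5}$$

Secondly, for every $f\in X_q^*$, each minimizer $(z,t)$ of $F(z,t)=f(z)+t$ over $G$ satisfies $p(z)\ge R/4$.

This is enough. Take $r=R/8$, and let $A_\eta$ be the image under $(z,t)\mapsto z+te$ of a set $G$ constructed for a sufficiently small parameter. Then (i) is clear, and (ii) follows on normalizing $f(e)=1$.

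If $q(u)=0$ for some $u\ne0$, take $K=[0,u]$, any $p\ge q$ with $R=p(u)>0$, and the segment $G$ from $(0,0)$ to $(u,-\eta)$. From now on, $q$ is a norm.

Let $K$ be a weakly compact convex set whose $q$-points of continuity are not dense. Let $O_m$ be the set of $z\in K$ having a $q$-neighbourhood in $K$ of $q_m$-diameter less than $1/m$. These sets are open in $K$, and their intersection is the set of $q$-points of continuity. By Baire's theorem some $O_m$ is not dense.

After a translation, we therefore have $0\in K$, a continuous norm $p\ge q$ and $R,\delta>0$ with this property: for each $z\in K$ with $p(z)\le R$, there is a sequence $(u_n)$ such that

$$z+u_n\in K,\qquad q(u_n)\to0,\qquad p(u_n)\ge\delta.\tag{6}$$

Here $u_n\rightharpoonup0$, since the Hausdorff topology $\sigma(X,X_q^*)$ agrees with the weak topology on the weakly compact set $K$.

We construct finite affinely independent sets $S_0\subset S_1\subset\cdots$ in $K\times R$, the simplices $G_k=\mathrm{conv}\,S_k$, and numbers $\tau_k>0$. Start with $S_0=\{(0,0)\}$ and $\tau_0=\eta$. Given $S_k$ and $\tau_k$, we make three choices.

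(a) In the span of the first coordinates of $S_k$, choose a polytope $W$ between the $p$-balls of radii $R/2$ and $R$. Let $T_k$ be the vertex set of the polytope $\{(z,t)\in G_k:z\in W\}$. Let $\beta_k\in(0,1]$ be the least positive barycentric coordinate, relative to $S_k$, of a point of $T_k$. Put $c_k=\beta_k\tau_k/100$.

(b) Let $I_k$ be the disjoint union of $S_k$ and $T_k$, and let $b:I_k\to G_k$ be the natural map. For each $J\subset I_k$ such that the family $(b(v))_{v\in J}$ is affinely dependent, fix coefficients with

$$\sum_{v\in J}\alpha_vb(v)=0,\qquad\sum_{v\in J}\alpha_v=0,\qquad\sum_{v\in J}|\alpha_v|=1.$$

Some coefficient indexed by $T_k$ is nonzero, because $S_k$ is affinely independent. Avoiding finitely many hyperplanes, we can therefore choose $\gamma_x\in[2c_k,3c_k]$ for $x\in T_k$, and then $\tau_{k+1}\in(0,c_k]$, so that

$$\Big|\sum_{x\in J\cap T_k}\alpha_x\gamma_x\Big|\ge2\tau_{k+1}\quad\text{for all these }J.\tag{7}$$

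(c) For the points $x=(z,t)\in T_k$, one after another, use (6) to choose $u_x$ with

$$z+u_x\in K,\qquad p(u_x)\ge\delta,\qquad (k+1)\,q(u_x)\le\tau_{k+1}.$$

By Lemma 1 we arrange that the vectors $u_x$ from all stages, in the order chosen, satisfy (4). Put

$$x'=(z+u_x,\ t-\gamma_x),\qquad S_{k+1}=S_k\cup\{x':x\in T_k\}.$$

The vectors $u_x$ are linearly independent, so $S_{k+1}$ is affinely independent. We identify $S_{k+1}$ with $I_k$. Thus $b(x')=x$, and $b(v)=v$ for $v\in S_k$. Extend $b$ to an affine map $G_{k+1}\to G_k$.

Since $c_{k+1}\le\tau_{k+1}/100\le c_k/100$, we have

$$\sum_{i\ge k}c_i\le\tau_k/99.\tag{8}$$

Stage $k$ lowers the least value of $t$ by at most $3c_k$ and raises the greatest value of $q(z)$ by at most $c_k$. Hence $G=\mathrm{cl}\bigcup_kG_k$ satisfies (5).

Fix $f$ with $|f|\le Mq$, where $M$ is a positive integer. For $k\ge M$ and $x\in T_k$ we have $|f(u_x)|\le\tau_{k+1}\le c_k$, and so

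$$c_k\le F(x)-F(x')\le4c_k.\tag{9}$$

Put

$$\mu_k=\min_{G_k}F,\qquad N_k=\{v\in S_k:F(v)\le\mu_k+\tau_k\}.$$

We claim that

$$|N_{k+1}|\le|N_k|\qquad(k\ge M).\tag{10}$$

If $v\in N_{k+1}$, then (9) gives $F(b(v))\le\mu_k+5c_k<\mu_k+\beta_k\tau_k$. Every positive barycentric coordinate of $b(v)$ is at least $\beta_k$. It follows that $b(v)\in\mathrm{conv}\,N_k$.

If (10) failed, the family $(b(v))_{v\in N_{k+1}}$ would thus be affinely dependent. The coefficients fixed for $J=N_{k+1}$ satisfy

$$\sum_{v\in J}\alpha_vF(v)=\sum_{x\in J\cap T_k}\alpha_xf(u_x)-\sum_{x\in J\cap T_k}\alpha_x\gamma_x.$$

The left side has absolute value at most $\tau_{k+1}/2$, since the values $F(v)$ lie in an interval of length $\tau_{k+1}$. The first sum on the right has absolute value at most $\tau_{k+1}$. This contradicts (7) and proves (10). Put $d=|N_M|$.

Suppose now that $y^*=(z^*,t^*)$ minimizes $F$ over $G$ and that $p(z^*)<R/4$. Choose $k\ge M$ and $(z^0,t^0)\in G_k$ with $p(z^0-z^*)<\delta/(100d)$. Then choose $l>k$ and $y_l=(z,t)\in G_l$ with

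$$p(z)<R/4,\qquad p(z-z^*)<\delta/(100d),\qquad F(y_l)\le F(y^*)+\tau_{k+1}/20.$$

Define $y_i=b(y_{i+1})\in G_i$ for $i=l-1,\dots,k$. The first coordinate of $y_i$ is obtained from the expansion of $z$ in the vectors $u_x$ by deleting the terms from stages $i,\dots,l-1$. This has two consequences:

- By (4), the first coordinate of $y_k$ has $p$-norm less than $R/2$. So $y_k\in\mathrm{conv}\,T_k$.
- For $x\in T_k$, the barycentric coordinate $\lambda_x$ of $y_{k+1}$ at $x'$ is the coefficient of $u_x$ in $z$.

By (8) and (9),

$$F(y_{k+1})\le F(y^*)+\Big(\frac1{20}+\frac4{99}\Big)\tau_{k+1}\le\mu_{k+1}+\frac{\tau_{k+1}}{10}.\tag{11}$$

Hence the vertices outside $N_{k+1}$ have total weight at most $1/10$ in $y_{k+1}$.

Let $\lambda=\sum_{x\in T_k}\lambda_x$. Write $y_k$ as a convex combination of points $x\in T_k$, and replace each $x$ by $x'$. This gives a point of $G_{k+1}$, so (9) and (11) yield

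$$\mu_{k+1}\le F(y_k)-c_k\le F(y_{k+1})+4c_k\lambda-c_k\le\mu_{k+1}+c_k\Big(4\lambda-\frac9{10}\Big).$$

Thus $\lambda>1/5$, and the new vertices belonging to $N_{k+1}$ have total weight greater than $1/10$. By (10) there are at most $d$ of them. So $\lambda_x>1/(10d)$ for some $x\in T_k$.

The vector $u_x$ does not occur in $z^0$. Hence (4) gives

$$\frac{\delta}{10d}<\lambda_xp(u_x)\le4p(z-z^0)<\frac{8\delta}{100d},$$

a contradiction. $\square$

We come to the main result.

**Theorem 2.** *Let $X$ be a Fréchet space and $C\ne\{0\}$ a closed convex cone with weakly compact base. The following are equivalent.*

(a) *One continuous seminorm is sufficient for $(A,C)$ for all nonempty weakly compact convex sets $A$.*

(b) *For each such $A$, some continuous seminorm is sufficient for $(A,C)$.*

(c) *$X$ has a continuous norm with* (P).

*Moreover, if* (c) *fails, then* (b) *fails for every nonzero closed convex cone with bounded base.*

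**Proof.** Clearly (a) implies (b).

Suppose $q$ has (P), and let $\bar x\in E(A,C)$. The set $K=A+[0,1]B$ is weakly compact and convex. Choose $q$-points of continuity $z_n$ of $K$ with $z_n\to\bar x$. By Lemma 2 there are $y_n\in E(A,C)$ with $c_n=z_n-y_n\in C$ and $c_n\to0$.

For large $n$ we have $f_0(c_n)\le1$, so $c_n\in[0,1]B$ and $A+c_n\subset K$. Therefore $y_n$ is a $q$-point of continuity of $A$. By (1), $y_n\in\mathrm{cl}(PS_q(A))$. Since $y_n\to\bar x$, this proves (a).

It remains to prove the last assertion. Suppose (c) fails, so that $X$ is infinite-dimensional, and let $C\ne\{0\}$ have a bounded base $B$. Choose $e\in C$ with $f_0(e)=1$. Choose $v\in\ker f_0$ and $\ell\in X^*$ with $\ell(e)=0$ and $\ell(v)=1$, scaled so that $|\ell|\le1$ on $B$. We may assume $|f_0|+|\ell|\le q_1$. Put

$$t_m=4^{-m},\qquad v_m=t_mv+t_m^2e,\qquad h_m=f_0-2t_m\ell,\qquad\kappa_m=t_m^2/4.$$

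Then

$$|h_m|\le q_1,\qquad h_m\ge\tfrac12\text{ on }B,\qquad h_m(v_j-v_m)=(t_j-t_m)^2.$$

Apply Lemma 3 to $q_m$ and $e$, obtaining $K_m$, $p_m$ and $r_m$. Multiplying $K_m$ and $r_m$ by a small positive number, we may assume $q_m\le1/m$ on $K_m$. The weakly compact sets $v_m+K_m-[0,\kappa_m]e$ then tend to $0$. By Krein's theorem, the closed convex hull $D$ of their union is weakly compact. Let $\Delta_m$ be the $p_m$-diameter of $D$.

Choose $\varepsilon_m\in(0,\kappa_m/2)$, and then $\eta_m\in(0,\varepsilon_m]$, so small that

$$\Big(1-\frac{2\varepsilon_m}{\kappa_m}\Big)r_m-\frac{2\varepsilon_m}{\kappa_m}\Delta_m>\varepsilon_m,\qquad4\eta_m\sup_Bp_m\le\varepsilon_m.\tag{12}$$

Let $A_m$ be the set given by Lemma 3 for $q_m$ and $\eta_m$. Define

$$A=\mathrm{cl}\,\mathrm{conv}\bigcup_m(v_m+A_m)\subset D.$$

Fix $m$, and let $A'$ be the closed convex hull of the sets $v_j+A_j$ with $j\ne m$. For $j\ne m$ and $a\in A_j$,

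$$h_m(v_j+a-v_m)\ge(t_j-t_m)^2-t_j^2/4\ge\kappa_m.$$

Since $v_m+A_m$ and $A'$ are weakly compact and convex, every $x\in A$ has the form

$$x=(1-\theta)(v_m+a)+\theta w,\qquad a\in A_m,\ w\in A',\ 0\le\theta\le1.$$

For such a representation,

$$h_m(x-v_m)\ge\theta\kappa_m-\eta_m.\tag{13}$$

Suppose $x\in PS_{q_m}(A)$ and $p_m(x-v_m)\le\varepsilon_m$. Then (13) gives $\theta\le2\varepsilon_m/\kappa_m<1$. The functional minimized at $x$ is therefore also minimized over $A_m$ at $a$, and it is positive at $e$. Hence $p_m(a)\ge r_m$. By (12),

$$p_m(x-v_m)\ge(1-\theta)r_m-\theta\Delta_m>\varepsilon_m,$$

a contradiction. So all of $PS_{q_m}(A)$ lies at $p_m$-distance greater than $\varepsilon_m$ from $v_m$.

On the other hand, Lemma 2 gives an efficient point $x_m=v_m-\lambda b$ with $\lambda\ge0$ and $b\in B$. By (13),

$$\lambda/2\le h_m(v_m-x_m)\le\eta_m.$$

So $p_m(x_m-v_m)\le\varepsilon_m/2$ by (12), and $x_m\notin\mathrm{cl}(PS_{q_m}(A))$. Thus no $q_m$ is sufficient for $(A,C)$. $\square$

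In a reflexive Fréchet space every closed bounded base is weakly compact. There, Theorem 2 covers all the nonzero cones of Fu's theorem.

We finally specialize to Köthe echelon spaces. Let $I$ be countable, and let $0\le a_1\le a_2\le\cdots$ be functions on $I$ with $\sup_ma_m(i)>0$ for each $i$. For $1\le s\le\infty$, the space $\lambda_s(a)$ consists of all $x$ such that every $q_m(x)=\|a_mx\|_s$ is finite. The space $\lambda_0(a)$ is the subspace of $\lambda_\infty(a)$ on which $a_mx\in c_0(I)$ for all $m$.

Call $J\subset I$ *$k$-normed* if each $a_j$ is bounded on $J$ by a multiple of $a_k$. Consider the condition

$$\text{there is }m\text{ such that every set which is }k\text{-normed for some }k\text{ is }m\text{-normed.}\tag{14}$$

The proof below shows that (14) expresses local normability of $\lambda_s(a)$ for $1\le s\le\infty$. For that property see [11]; we claim no novelty for this description of it.

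**Theorem 3.** *For $X=\lambda_s(a)$, the following are equivalent.*

(a) *One continuous seminorm is sufficient for all pairs.*

(b) *Every pair has a sufficient continuous seminorm.*

(c) *In the case $1\le s\le\infty$, condition* (14) *holds. In the case $s=0$, some $a_m$ is everywhere positive.*

**Proof.** It suffices to show that (c) implies (a), and that (b) fails when (c) does.

First let $1\le s\le\infty$, and assume (14). Let $(x_n)$ be bounded with $q_m(x_n)\to0$, and choose $M_j>0$ with $q_j(x_n)\le M_j$ for all $n$. Fix $k$ and $\varepsilon>0$. The set

$$J=\{i:a_j(i)\le2^jM_j\varepsilon^{-1}a_k(i)\text{ for all }j\}$$

is $k$-normed, so $a_k\le Ma_m$ on $J$ for some $M$. By the definition of $J$, on the whole of $I$ we have

$$a_k\le Ma_m+\varepsilon\sum_j2^{-j}a_j/M_j.$$

Hence $q_k(x_n)\le Mq_m(x_n)+\varepsilon$. Thus $q_m$ has (L), and Theorem 1(i) gives (a).

Suppose (14) fails, and fix $m$. If $a_m$ has a zero, then $q_m$ has neither (W) nor (P). Otherwise some $k$-normed set contains distinct indices $i_n$ with $a_m(i_n)/a_k(i_n)\to0$. Define $T:\ell^s\to X$ by $(T\xi)(i_n)=\xi_n/a_k(i_n)$, with all other coordinates zero. This is an isomorphic embedding. The images $w_n$ of the unit vectors satisfy $q_m(w_n)\to0$.

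- If $1<s<\infty$, let $K$ be the image of the unit ball, which is weakly compact. For $\|\xi\|_s<1$, the points $T\xi+(1-\|\xi\|_s)w_n$ show that $T\xi$ is not a $q_m$-point of continuity of $K$. So (P) fails.
- If $s=1$, the sequence $(w_n)$ violates (W).
- If $s=\infty$, the images of the indicators of $\{n,n+1,\dots\}$ violate (W), as a Banach limit shows.

Since $m$ was arbitrary, Theorem 2 or Theorem 1(ii) shows that (b) fails.

Now let $s=0$. If every $a_m$ has a zero, there is no continuous norm, and Theorem 1(ii) applies. Suppose $a_m>0$, and put $q=q_m$. Every element of $X^*$ has the form $x\mapsto\sum_ig_ia_k(i)x_i$ for some $k$ and some $g\in\ell^1(I)$. Thus bounded coordinatewise null sequences are weakly null, and $q$ has (W).

Suppose $q$ is not sufficient for a pair $(A,C)$. After a translation, $0\in E(A,C)$ and $p\ge2r>0$ on $PS_q(A)$, where $p=q_k$ for some $k\ge m$. Let $\Delta\ge2r$ be the $p$-diameter of $A$, and put $\theta=r/(2\Delta)$.

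Let $y$ be efficient with $p(y)<r$. By (1) and (W) there are points $y+u_n\in PS_q(A)$ with $u_n\rightharpoonup0$, and necessarily $r\le p(u_n)\le\Delta$. Since $a_ky\in c_0(I)$ and $u_n\to0$ coordinatewise,

$$\limsup_np(y+\theta u_n)\le\max\{p(y),\theta\Delta\}<r.$$

Lemma 2 gives efficient points $y_n$ with $y_n-(y+\theta u_n)\to0$. So $y_n-y\rightharpoonup0$, and for large $n$ we have $p(y_n)<r$ and $p(y_n-y)\ge\theta r/2$.

Starting at $y^0=0$ and repeating this step, we obtain points $y^j\in A$ whose increments $w_j=y^j-y^{j-1}$ satisfy $p(w_j)\ge\theta r/2$. By Lemma 1 we may also arrange (4).

A weak cluster point $z$ of $(y^j)$ lies in the closed convex hull of every tail. Given $\varepsilon>0$, we can therefore find $N$ and points

$$z'\in\mathrm{conv}\{y^j:j\le N\},\qquad z''\in\mathrm{conv}\{y^j:j>N\},$$

both within $p$-distance $\varepsilon$ of $z$. The coefficient of $w_{N+1}$ in $z''-z'$ is $1$. Hence (4) gives $\theta r/2\le8\varepsilon$, which is false for small $\varepsilon$. $\square$

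**Example.** Take $I=\{0\}\cup(N\times N)$. Put $a_m(0)=1$, and

$$a_m(j,n)=1\quad(j\le m),\qquad a_m(j,n)=1/n\quad(j>m).$$

This is a construction of Moscatelli type [12]. All the $q_m$ are norms. The $j$-th row is $j$-normed but not $m$-normed for $m<j$, so (14) fails. By Theorem 3, functionals of a fixed order suffice for all pairs in $\lambda_0(a)$, but in none of the spaces $\lambda_s(a)$ with $1\le s\le\infty$. In particular, local normability is not necessary in general.

In the reflexive space $\lambda_2(a)$ the failure can be seen explicitly. Write $x_j=(x_{jn})_n$. Let $C$ be the ray through the unit vector $e$ of index $0$, and put

$$A=\Big\{x:\ \|x_j\|_2\le2^{-j}\ (j\ge1),\quad x_0=\sum_{j,n}x_{jn}/n\Big\}.$$

This set is closed, bounded and convex, hence weakly compact. All its points are efficient.

Let $f\in C^\#$ have order at most $m$, with coefficients $f_{jn}$. On $A$ we have

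$$f(x)=\sum_j\langle g_j,x_j\rangle,\qquad g_j=(f(e)/n+f_{jn})_n.$$

For $j>m$ the sequence $(nf_{jn})_n$ belongs to $\ell^2$, so $g_j\ne0$. Every minimizer of $f$ therefore satisfies $\|x_j\|_2=2^{-j}$ for all $j>m$, and $PS_{q_m}(A)$ is nowhere dense in $A$. Fu's theorem says that $\bigcup_mPS_{q_m}(A)$ is dense in $A$. Yet a residual set of efficient points, including $0$, cannot be approximated with functionals of bounded order.

The use of points of continuity to upgrade the convergence of supported points, as in the implication (c)$\Rightarrow$(a) of Theorem 2, goes back to [7] and [8]; see also [10, Corollary 2.4]. The converse rests on Lemma 3.

One case remains open. By Theorems 1 and 2, if every pair in a Fréchet space has a sufficient seminorm, then the space has a continuous norm with both (W) and (P). We have not proved that such a norm is always sufficient when the space is nonreflexive and the bounded base is not weakly compact.

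**References**

[1] Arrow, K. J., Barankin, E. W. & Blackwell, D., Admissible points of convex sets, in Contributions to the Theory of Games II, Princeton Univ. Press, 1953, 87-91.

[2] Bitran, G. R. & Magnanti, T. L., *J. Optim. Theory Appl.*, **29** (1979), 573-614.

[3] Borwein, J. M., *Math. Operationsforsch. Statist. Ser. Optim.*, **11** (1980), 235-248.

[4] Jahn, J., A generalization of a theorem of Arrow, Barankin, and Blackwell, *SIAM J. Control Optim.*, **26** (1988), 999-1005.

[5] Petschke, M., On a theorem of Arrow, Barankin, and Blackwell, *SIAM J. Control Optim.*, **28** (1990), 395-401.

[6] Fu Wantao, On the theorem of Arrow-Barankin-Blackwell for weakly compact convex set, *Chin. Ann. of Math.*, **15B**:2 (1994), 173-180.

[7] Gong, X. H., Density of the set of positive proper minimal points in the set of minimal points, *J. Optim. Theory Appl.*, **86** (1995), 609-630.

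[8] Bednarczuk, E. M. & Song, W., Some more density results for proper efficiencies, *J. Math. Anal. Appl.*, **231** (1999), 345-354.

[9] García-Castaño, F., Melguizo Padial, M. A. & Parzanese, G., Denting points of convex sets and weak property (π) of cones in locally convex spaces, *RACSAM*, **115** (2021), Paper 110.

[10] Daniilidis, A., De Bernardi, C. A. & Miglierina, E., ABB theorems: results and limitations in infinite dimensions, *J. Optim. Theory Appl.*, **207** (2025), Article 38.

[11] Terzioğlu, T. & Vogt, D., Some normability conditions on Fréchet spaces, *Rev. Mat. Univ. Complut. Madrid*, **2** (1989), supplementary issue.

[12] Bonet, J. & Dierolf, S., Fréchet spaces of Moscatelli type, *Rev. Mat. Univ. Complut. Madrid*, **2** (1989), supplementary issue.
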